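# The threshold for quantum principal component analysis

Claude

*Autonomous unpublished manuscript*

*Abstract:* Quantum principal component analysis turns $n$ copies of an unknown density matrix $\rho$ into an approximation to its leading eigenvector. We determine how good this approximation can be when the output is a single system. A known protocol is shown to be exactly optimal for every $n$, dimension and spectrum. If $\rho$ has eigenvalues $p_1>p_2\ge\dots\ge p_d$, the optimal fidelity is $\max(0,1-n_c/n)$ with $n_c=\sum_{b>1}p_b/(p_1-p_b)^2$, up to a universal constant times $\eta^{1/7}$, where $\eta=p_1/[n(p_1-p_2)^2]$. When $\eta$ is small at $n=n_c$, as it is for a weak signal in high-dimensional white noise, this is a sharp phase transition. Whatever the size of $\eta$, the infidelity is at most $(1+O(n^{-1/7}))\,n_c/n$. To accuracy $O(\eta^{1/7})$ we also find the entire output state, and the best fidelity of a classical description of the eigenvector.

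&nbsp;

Principal component analysis extracts the dominant directions from noisy data. For classical data in high dimension its limits are known precisely. The leading eigenvector of a sample covariance matrix is uninformative until the number of samples passes the Baik–Ben Arous–Péché threshold, and its overlap with the truth then follows an explicit curve [1-2]. Lloyd, Mohseni and Rebentrost [3] introduced the quantum counterpart, in which the data are copies of a density matrix $\rho$ and the eigenvector is delivered as a quantum state. Under the name of purity amplification, the optimal fidelity has since been found in the limit of many copies, and bounded for finitely many [4-7]. Those estimates describe the regime in which the eigenvector can already be recovered accurately. This paper locates the point at which recovery first becomes possible, and finds the curve beyond it. For eigenvalues $p_1>p_2\ge\dots\ge p_d$, put

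$$n_c=\sum_{b>1}\frac{p_b}{(p_1-p_b)^2},\qquad \eta=\frac{p_1}{n(p_1-p_2)^2}.\tag{1}$$

We prove that the best fidelity obtainable from $n$ copies is

$$F_n=\Big(1-\frac{n_c}{n}\Big)_++O(\eta^{1/7}),\tag{2}$$

where $x_+=\max(x,0)$. First, an identity for the swap operator identifies the exactly optimal protocol. Next, we compute its output by relating it to longest increasing subsequences of a random word. This yields (2), together with bounds that do not need $\eta$ to be small. Finally, we calculate the fidelity lost by asking for a classical description of the eigenvector. Throughout, $C$ and the constants in $O(\cdot)$ are universal: they depend on neither $n$, $d$ nor the spectrum.

Write $\rho=\sum_ap_a|a\rangle\langle a|$ with $p_1\ge\dots\ge p_d$. A protocol is a channel $\mathcal T$ from $n$ copies of $V=\mathbb C^d$ to one. Given $A=\sum_a\phi_a|a\rangle\langle a|$ with $\phi_1\ge\dots\ge\phi_d$, its score is

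$$\min_{U\in U(d)}{\rm tr}\big[UAU^\dagger\,\mathcal T\big((U\rho U^\dagger)^{\otimes n}\big)\big].\tag{3}$$

Thus a protocol may exploit knowledge of the spectrum, but not of the eigenbasis. The best score for $A=|1\rangle\langle1|$ is $F_n$. Other choices give the overlap with a principal subspace, or the explained variance ($A=\rho$). Averaging over $U$ makes a protocol covariant without lowering its score, and the output of a covariant protocol is diagonal in the basis $|a\rangle$. By continuity, we may assume in all proofs that the $p_a$ are positive and distinct.

We use standard facts about Schur–Weyl duality and Young tableaux [8-9]. A nonincreasing integer vector $\lambda$ labels an irreducible representation $(\pi_\lambda,V_\lambda)$ of $U(d)$, with dimension $d_\lambda$ and character $s_\lambda={\rm tr}\,\pi_\lambda(\rho)$. If $\lambda$ is a diagram with $n$ boxes, it has $f_\lambda$ standard tableaux $T$. Young's orthogonal basis assigns to each a projector $P_T$ onto a copy of $V_\lambda$ in $V^{\otimes n}$. Measuring these projectors on $\rho^{\otimes n}$ gives $T$ with probability $s_\lambda$. The shapes $\lambda^{(m)}$ formed by the entries $1,\dots,m$ are a Markov chain, which adds a box to row $j$ with probability $s_{\lambda+e_j}/s_\lambda$.

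Call row $i$ a *corner* of $\lambda$ if $\lambda-e_i$ is nonincreasing. Negative entries are allowed, so row $d$ is always a corner. Each corner defines a channel: embed $V_\lambda$ in $V_{\lambda-e_i}\otimes V$ and discard the first factor. On the state $\pi_\lambda(\rho)/s_\lambda$ it outputs

$$\sigma_{\lambda,i}=s_\lambda^{-1}\,{\rm tr}_{V_{\lambda-e_i}}\big[P_\lambda\,(\pi_{\lambda-e_i}(\rho)\otimes\rho)\big],\tag{4}$$

where $P_\lambda$ projects onto $V_\lambda$. This is the state of the $n$th system given any tableau of shape $\lambda$ with $n$ in row $i$.

These channels exhaust the possibilities [5]. On the sector $\lambda$ of $\rho^{\otimes n}$, a covariant protocol acts as a covariant channel $\Phi$ from $V_\lambda$ to $V$. Write $\Phi(Y)^{\mathsf T}={\rm tr}_{V_\lambda}[J(Y\otimes I)]$. Then $J$ is a positive invariant operator on $V_\lambda\otimes\bar V=\bigoplus_iV_{\lambda-e_i}$. This sum is multiplicity-free, so $\Phi$ is a convex combination of the corner channels.

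The *top-corner protocol* of [5] measures $\lambda$ and uses the corner with the smallest $i$. It needs no knowledge of the spectrum, and can be run with ${\rm poly}(n,\log d)$ gates [5]. Write $\sigma_\lambda$ for its output given $\lambda$.

The tool for comparing corners is an identity obtained by adding one more copy of $\rho$:

$$\sigma_{\lambda,i}=\sum_j\frac{s_{\lambda+e_j}}{s_\lambda}\Big[\Big(1-\frac1{r_j^2}\Big)\sigma_{\lambda+e_j,\,i}+\frac1{r_j^2}\,\sigma_{\lambda+e_j,\,j}\Big].\tag{5}$$

The sum runs over rows to which a box can be added, and $r_j=(\lambda_j+1-j)-(\lambda_i-i)$ is the difference between the contents of the new box and the corner box. If $r_j=\pm1$ the first term is absent. Otherwise $i$ is still a corner of $\lambda+e_j$.

To prove (5), note that adding a constant to all entries of $\lambda$ changes neither side, so we may take $\lambda_d\ge1$. Let $T$ have shape $\lambda$ and last entry $n$ in row $i$, and let $T_j$ be $T$ with $n+1$ added to row $j$. Then $P_T\otimes I=\sum_jP_{T_j}$. If $W$ swaps systems $n$ and $n+1$, it follows that

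$$s_\lambda\sigma_{\lambda,i}=\sum_j{\rm tr}_{1,\dots,n}\big[WP_{T_j}W\rho^{\otimes(n+1)}\big].$$

Young's orthogonal form reads $W|T_j\rangle=r_j^{-1}|T_j\rangle+(1-r_j^{-2})^{1/2}|T_j'\rangle$, where $T'_j$ has $n$ and $n+1$ exchanged. The two diagonal terms give (5). The cross terms vanish under the partial trace, because the entries $1,\dots,n$ form different shapes in $T_j$ and $T'_j$, and the projectors onto those shapes commute with $\rho^{\otimes n}$.

The first consequence of (5) is exact optimality. For $A=|1\rangle\langle1|$, the following theorem is the single-output case of a conjecture of Li, Theil, Harrow and Chuang [6].

**Theorem 1.** *For every $n$, $d$, $\rho$ and $\phi_1\ge\dots\ge\phi_d$, the top-corner protocol maximizes the score (3). More precisely, for any two corners $i<i'$ of any $\lambda$,*

$${\rm tr}\,A\sigma_{\lambda,i}\ \ge\ {\rm tr}\,A\sigma_{\lambda,i'}.\tag{6}$$

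Read (5) as the motion of a tag on the growing diagram. Each time a box is added, the tag jumps to it with probability $1/r_j^2$. By (5), ${\rm tr}\,A\sigma_{\lambda,i}$ evaluated at the tagged row is a martingale. This process is a discrete relative of the eigenvector moment flow of Bourgade and Yau [10].

Start two tags at $i<i'$, and decide both jumps at each step with the same uniform random number. If the new box has larger content than both tagged boxes, it is nearer to the upper tag, which therefore jumps whenever the lower one does. If it has smaller content than both, the lower tag jumps whenever the upper one does. If its content lies between them, no jump can reverse their order. So the tags never cross.

It remains to show that $\sigma_{\lambda^{(m)},i}\to|i\rangle\langle i|$ in probability for each $i$, for then (6) follows on letting $m\to\infty$. We may start from the empty diagram, since $\lambda$ (shifted as above) is reached with positive probability. Let $X$ be the sum of the swaps of system $m$ with the earlier systems, and let $\rho_{(m)}$ be $\rho$ acting on system $m$. Each swap averages to $\rho_{(m)}$ over the earlier system, so cross terms vanish and ${\rm tr}[\rho^{\otimes m}(X-(m-1)\rho_{(m)})^2]\le m$. On the range of $P_T$, the operator $X$ equals the content of the box holding $m$ [9]. Hence, with $\lambda=\lambda^{(m)}$,

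$$\mathbb E\sum_i\frac{f_{\lambda-e_i}}{f_\lambda}\sum_a\langle a|\sigma_{\lambda,i}|a\rangle\,\big(\lambda_i-i-(m-1)p_a\big)^2\le m.\tag{7}$$

Now $\lambda_i/m\to p_i$ in probability [11], and Frobenius' formula for $f_\lambda$ then gives $f_{\lambda-e_i}/f_\lambda\to p_i>0$. Dividing (7) by $m^2$ shows that $\langle a|\sigma_{\lambda,i}|a\rangle\to0$ for $a\ne i$. This proves Theorem 1.

We next compute the output of the optimal protocol, whose diagonal entries are $q_b=\mathbb E\langle b|\sigma_{\lambda^{(n)}}|b\rangle$. For $y>p_1$ and a set $J$ of indices, define

$$g(y)=\sum_a\frac{p_a}{y-p_a},\qquad S_J(y)=\sum_{a\in J}\frac{p_a}{(y-p_a)^2},\tag{8}$$

and write $S=-g'$ for the sum over all indices. For $t>0$ let $\zeta_t>p_1$ be the solution of $S(\zeta_t)=t$, and put $\zeta=\zeta_n$. Directly from the definitions,

$$g(y)\le yS(y),\qquad t^{-1/2}\le\zeta_t\le1+t^{-1/2},\qquad \zeta_t\le\zeta_s\le\zeta_t\sqrt{t/s}\quad(s\le t).\tag{9}$$

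The output turns out to be close to the density matrix $n^{-1}\rho\,(\zeta-\rho)^{-2}$. The only exception concerns how weight is shared among eigenvalues within about $\sqrt{\zeta/n}$ of $\zeta$. No spectral gap is assumed.

**Theorem 2.** *For every $n$, $d$, $\rho$ and $0\le k<d$,*

$$\sum_{b>k}\Big|\,q_b-\frac{p_b}{n(\zeta-p_b)^2}\Big|\le C\eta_k^{1/7},\qquad \eta_k=\frac{\zeta}{n(\zeta-p_{k+1})^2}.\tag{10}$$

*In particular, the best overlap with the span of the top $k$ eigenvectors is $\sum_{a\le k}p_a/[n(\zeta-p_a)^2]+O(\eta_k^{1/7})$.*

The proof begins by making the problem classical. Draw a word of independent letters with distribution $p$, and fix any total order on the alphabet. By the Robinson–Schensted–Knuth correspondence, the shapes of its prefixes are distributed as the chain $\lambda^{(m)}$. Given the final shape, the recording tableau is uniform. The first row $L_m=\lambda_1^{(m)}$ is the length of the longest weakly increasing subsequence of the first $m$ letters [8, 12]. Put

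$$v_m=\Pr(L_m>L_{m-1}),\qquad w_\lambda=f_{\lambda-e_1}/f_\lambda=\Pr(L_n>L_{n-1}\mid\lambda^{(n)}=\lambda),$$

with $w_\lambda=0$ if $\lambda_1=\lambda_2$.

Call a position in a word *pivotal* if deleting it shortens the longest weakly increasing subsequence. Let $\kappa_b(n)$ be the expected number of pivotal positions holding the letter $b$ in a word of length $n$. Write $\kappa_J$ for the sum over $b\in J$ and $\kappa$ for the total. Then, with $\lambda=\lambda^{(n)}$,

$$\kappa_b(n)=n\,\mathbb E\big[w_\lambda\langle b|\sigma_\lambda|b\rangle\big],\qquad \kappa(n)=nv_n.\tag{11}$$

Indeed, let $\hat L_n=\sum_T\lambda_1(T)P_T$, which commutes with permutations of the systems. As a polynomial in $p$, the trace $\ell_n={\rm tr}\,\hat L_n\rho^{\otimes n}$ is the sum of $L_n$ over all words, each weighted by its monomial. The operator $\hat L_n-\hat L_{n-1}\otimes I$ projects onto tableaux with $n$ in the first row. Both sides of the first identity therefore equal $p_b\partial_b\ell_n-np_b\ell_{n-1}$, where $\partial_b=\partial/\partial p_b$. The second follows by summing over $b$. In particular $\kappa_b$ does not depend on the order of the alphabet, so we may choose that order afresh in each argument.

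We need some monotonicity. Draw each letter as a point, with its arrival time as horizontal coordinate and its rank as vertical coordinate. The longest weakly increasing subsequence up to time $t$ has length $L(t)$, the largest number of points on an up-right staircase from the bottom row at time $0$ to the top row at time $t$. Take $b$ to be the lowest letter. Let $I_b(t)$ be the set of times at which some optimal staircase is in row $b$. Apart from arrival times, these are the times at which inserting a $b$ increases $L(t)$.

(a) *The set $I_b(t)$ grows with $t$.* Take an optimal staircase for time $t$ through $(u,b)$, and any optimal staircase for $t'>t$. The first is weakly below the second at time $u$ and ends weakly above it at time $t$, so they meet in between. Exchanging their remaining parts preserves the total count, so both new staircases are optimal. One of them passes through $(u,b)$ and ends at time $t'$.

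(b) *The set $I_b(t)$ shrinks when a new highest letter is added to the alphabet.* The part of an optimal staircase below the new row is optimal for an earlier final time, and (a) applies.

If the $l$th letter arrives at time $l$, then $\kappa_b(n)=p_b\lim_{t\uparrow n}\mathbb E|I_b(t)|$. Also, if $m+1$ is in the first row of a standard tableau and $m$ is not, exchanging them gives another standard tableau. So $\Pr(L_m>L_{m-1}\mid\lambda^{(n)})$ is nonincreasing for $m\le n$. Finally, if letter $1$ is made the highest, each occurrence of it increases $L$. We conclude that

$$\kappa_b(n)\ \text{is nondecreasing in }n,\qquad v_n\ \text{is nonincreasing},\qquad v_n\ge p_1.\tag{12}$$

These facts show that the weight $w_\lambda$ in (11) is nearly constant. Write $\kappa=\kappa(n)$ and let $1\le h\le n/2$. The tableau exchange gives $w_\lambda\le Y$, where $Y=\mathbb E[L_n-L_{n-h}\mid\lambda]/h$. By (11) and (12), $\mathbb EY\le v_n(1+2h/n)$. The Efron–Stein inequality [13] bounds a variance by the sum of the mean squared changes on deleting each letter, so ${\rm Var}\,L_m\le\kappa(m)$. Hence $Y$ has standard deviation at most $2\sqrt\kappa/h$. Since $\mathbb Ew_\lambda=v_n$,

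$$\mathbb E|w_\lambda/v_n-1|=2\,\mathbb E(w_\lambda/v_n-1)_+\le \frac{4h}n+\frac{4n}{h\sqrt\kappa}.$$

Taking $h=\lceil n\kappa^{-1/4}\rceil$ when $\kappa\ge256$ gives

$$\sum_b\Big|q_b-\frac{\kappa_b(n)}{\kappa(n)}\Big|\le\mathbb E\Big|\frac{w_\lambda}{v_n}-1\Big|\le12\,\kappa(n)^{-1/4},\tag{13}$$

and for $\kappa<256$ the last bound is trivial. The optimal output is thus essentially the distribution of the pivotal letters.

To count pivotal letters we compare with a stationary process, a method developed for last passage percolation [14-16]. Let the letters arrive as independent Poisson processes with rates $p_a$, now treated as free variables. The function $\Lambda(t)=\mathbb EL(t)$ is smooth and symmetric in the rates. Differentiating in a rate amounts to inserting one point, so

$$\partial_b\Lambda(t)=\mathbb E|I_b(t)|,\qquad p_b\partial_b\Lambda(t)=\mathbb E\kappa_b(N),\qquad t\Lambda'(t)=\mathbb E\kappa(N).\tag{14}$$

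In the last two formulas $\sum_ap_a=1$, and $N$ is Poisson with mean $t$.

Add an extra letter that arrives as a Poisson process $N_y$ of rate $y>\max_ap_a$, and call the new expectation $\Lambda^y$. Making this letter the highest shows that

$$\Lambda^y(t)=yt+\mathbb E\,\Xi_y(t),\qquad \Xi_y(t)=\max_{s\le t}\,[L(s)-N_y(s)].\tag{15}$$

The increasing limit $\Xi_y=\Xi_y(\infty)$ is distributed as a sum of independent geometric variables:

$$\mathbb E\,e^{\theta\Xi_y}=\prod_a\frac{y-p_a}{y-e^\theta p_a}\quad(e^\theta\max_ap_a<y),\qquad\mathbb E\,\Xi_y=g(y).\tag{16}$$

To see this, reverse both time and the alphabet, so that the extra letter is the lowest. Then $\Xi_y(t)$ has the law of $\sum_az_a(t)$, where $z_a$ counts the ordinary letter $a$ in the first row of the insertion tableau. The vector $z$ is an irreducible Markov chain: an arriving letter joins the row and removes the smallest higher letter present, if any.

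The weights $\prod_a(p_a/y)^{z_a}$ are stationary for this chain. For each $b$, exactly one move removes $b$ and ends in a given state $z$. Its arriving letter is the highest letter below $b$ present in $z$, or the extra letter if there is none. Its flow is $p_b$ times the weight of $z$. Exactly one move removes nothing and ends in $z$, and its flow is $y$ times the weight of $z$. The sum $y+\sum_bp_b$ is the total arrival rate, which proves stationarity. Convergence to the stationary law gives (16).

Let $R=g(y)-\mathbb E\,\Xi_y(t)$. Clearly $\partial_tR\le0$. Also $\partial_bR\ge0$, because $R$ is the limit as $t'\to\infty$ of $\Lambda^y(t')-\Lambda^y(t)-y(t'-t)$, which is nondecreasing in $p_b$ by (a).

Let $\tau(t)$ be the first maximizer in (15), and put $\tau=\tau(\infty)$. A point added to $N_y$ lowers the maximum exactly when it precedes the first maximizer. Hence $\partial_y\mathbb E\,\Xi_y(t)=-\mathbb E\tau(t)$. Adding an independent Poisson process of rate $\delta$ to $N_y$ gives $g(y)-g(y+\delta)\le\delta\,\mathbb E\tau$, so $S(y)\le\mathbb E\tau$. Rescaling all rates has the same effect on $R$ as rescaling time, and $\tau(t)=\tau$ when $\tau\le t$. Therefore

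$$\sum_bp_b\partial_bR+t|\partial_tR|=-y\,\partial_yR=y\,[S(y)-\mathbb E\tau(t)]\le y\,\mathcal E,\qquad \mathcal E=\mathbb E[\tau\,1_{\tau>t}].\tag{17}$$

Every term on the left is nonnegative. By (b), $\partial_b\Lambda\ge\partial_b\Lambda^y=y/(y-p_b)^2-\partial_bR$. By (a) applied to the extra letter and integrated over its rate, $\Lambda^y-\Lambda$ is nondecreasing in $t$, so $\Lambda'\le y+|\partial_tR|$. With (14) and (17) these give

$$\mathbb E\kappa_J(N)\ge y\,[S_J(y)-\mathcal E],\qquad \mathbb E\kappa(N)\le y\,[t+\mathcal E].\tag{18}$$

There is also an upper bound with no error term. By (b), deleting all letters except $1$ and $b$ can only increase $\partial_b\Lambda$. In that two-letter model, regard letter $1$ as the extra letter and use $\partial_bR\ge0$. Letting $t\to\infty$ and using (12), we obtain

$$\kappa_b(n)\le\frac{p_1p_b}{(p_1-p_b)^2}\qquad\text{for all }n\text{ and all }b>1.\tag{19}$$

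The error $\mathcal E$ is small once $t$ exceeds $S(y)$ by a margin. Precisely, suppose that $y=x+\delta$ with $0<\delta\le x-p_1$, and that $S(x)\le(1-\epsilon)t$ with $0<\epsilon<1$. Then

$$\Pr(\tau>t)\le e^{-\beta t},\qquad\mathcal E\le1/\beta,\qquad\text{where }\beta=\frac{\epsilon^2\delta^2}{180\,y}.\tag{20}$$

Split $N_y=N_x+N'$ into independent processes, with $N'$ of rate $\delta$. If $\tau>t$, then $Z=\Xi_x-\Xi_y-N'(t)\ge0$. On the other hand $\mathbb EZ\le\delta S(x)-\delta t\le-\epsilon\delta t$.

For $|\theta|\le\delta/(4y)$, the numbers $u_a=(e^\theta-1)p_a/(x-p_a)$ satisfy $|u_a|\le1/2$. Then (16) and (9) give

$$\log\mathbb Ee^{\theta\Xi_x}\le\sum_a(u_a+u_a^2)\le\theta g(x)+5\theta^2yt.$$

The same bound $5\theta^2yt$ holds for the centered logarithmic moment generating functions of $\Xi_y$ and $N'(t)$. Hölder's inequality now yields

$$\Pr(Z\ge0)\le\mathbb Ee^{\theta Z/3}\le\exp(-\theta\epsilon\delta t/3+5\theta^2yt).$$

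The choice $\theta=\epsilon\delta/(30y)$ proves the first part of (20). That part also holds at all later times, so $\mathcal E\le(t+1/\beta)e^{-\beta t}\le1/\beta$.

We can now return to words of fixed length. Let $0<\gamma\le\zeta$, put $\epsilon=[\zeta/(n\gamma^2)]^{1/5}$, and let $J$ be any set of letters with $\zeta-p_b\ge\gamma$. We claim that

$$\frac{\kappa_J(n)}{n\zeta}\ge\frac{S_J(\zeta)}n-C\epsilon,\qquad\frac{\kappa(n)}{n\zeta}\le1+C\epsilon.\tag{21}$$

Suppose first that $\epsilon\le1/4$. Take $t=n$, $\delta=\epsilon\gamma$, $x=\zeta_{(1-\epsilon)n}+\delta$ and $y=x+\delta$. By (9), $\zeta\le y\le(1+3\epsilon)\zeta$, and by (20), $\mathcal E\le360\,\epsilon n$. Moving the argument of $S_J$ from $\zeta$ to $\zeta_{(1-\epsilon)n}$ lowers it by at most $\epsilon n$. Moving it a further $2\delta$ divides it by at most $(1+2\epsilon)^2$. So $S_J(y)\ge S_J(\zeta)-5\epsilon n$.

By (11) and (12), $|\kappa_J(m)-\kappa_J(n)|\le|m-n|\,v_n$ for every set of letters. Replacing $N$ by $n$ in (18) therefore costs at most $\kappa(n)/\sqrt n$. This is at most $\epsilon\kappa(n)$, since $\epsilon^5\ge1/(2n)$. The second inequality of (18) now gives the second of (21), and the first then gives the first.

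For $\epsilon>1/4$ the first inequality of (21) is trivial. The second follows from the case $\gamma=\zeta$ unless $n\zeta<4^5$. In that case $n$ is bounded by (9), and the inequality is again trivial.

To finish the proof of Theorem 2, allow also $k=d$, with $p_{d+1}=0$. Put $H=\{1,\dots,k\}$, $B=\{k+1,\dots,d\}$, $\gamma=\zeta-p_{k+1}$ and $\alpha=\eta_k^{1/7}$. We may assume $\alpha\le1/2$. We show that the lower bound in (21) holds for $J=H$ with error $C\alpha$. If $\zeta-p_1\ge\alpha\gamma$, apply (21) with $\alpha\gamma$ in place of $\gamma$, which makes $\epsilon=\alpha$. Otherwise $p_1\ge(1-\alpha)\zeta$, and $p_1-p_b\ge(1-\alpha)(\zeta-p_b)$ for $b\in B$. Then (12) and (19) give

$$\kappa_H=\kappa-\kappa_B\ge p_1\big[n-(1-\alpha)^{-2}S_B(\zeta)\big]\ge\zeta S_H(\zeta)-7\alpha n\zeta.$$

Now compare the measure $\kappa_b/(n\zeta)$ with the probability distribution $p_b/[n(\zeta-p_b)^2]$. The former is at least the latter, up to $C\alpha$, on $H$ and on every subset of $B$. Its total mass is at most $1+C\alpha$. It follows that its total mass is $1+O(\alpha)$, and that the $\ell_1$ distance between the two on $B$ is $O(\alpha)$. Since $1/(n\zeta)\le\eta_k$, equation (13) completes the proof of Theorem 2. The case $k=d$, together with the upper bound in (21), also shows that for every $n$

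$$v_n=\zeta_n\big[1+O\big((n\zeta_n)^{-1/7}\big)\big].\tag{22}$$

The main application is to the leading eigenvector.

**Theorem 3.** *For every $n$, every $d$ and every $\rho$ with $p_1>p_2$,*

$$\big|F_n-(1-n_c/n)_+\big|\le C\eta^{1/7},\tag{23}$$

*and the top-corner output is within $C\eta^{1/7}$ of $n^{-1}\rho(\zeta-\rho)^{-2}$ in trace norm. Moreover, whatever the size of $\eta$,*

$$(2F_n-1)_+^2\,\frac{n_c}n\ \le\ 1-F_n\ \le\ (1+Cn^{-1/7})\,\frac{n_c}n.\tag{24}$$

For (23) we may assume $\eta\le1$. Theorem 1 gives $F_n=q_1$. The function $z/(z-p_2)^2$ decreases for $z>p_2$, so $\eta_1\le\eta$. Theorem 2 with $k=1$ then gives the trace norm statement, and in particular $F_n=\hat q+O(\eta^{1/7})$, where

$$\hat q=\frac{p_1}{n(\zeta-p_1)^2}=1-\frac1n\sum_{b>1}\frac{p_b}{(\zeta-p_b)^2}\ \ge\ \Big(1-\frac{n_c}n\Big)_+.$$

If $\hat q\le\eta^{1/3}$ we are done. Otherwise

$$\zeta-p_1\le\eta^{1/3}(p_1-p_2).\tag{25}$$

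Then $n_c/n\le(1-\hat q)(1+\eta^{1/3})^2$, so $\hat q\le1-n_c/n+3\eta^{1/3}$. This proves (23).

For the upper bound in (24), note that $n_c\ge(1-p_1)/p_1^2$. Returning one input copy has infidelity $1-p_1\le n_c$, which settles $n<128$. So assume $n\ge128$, and also $n\ge n_c$, since otherwise the bound is trivial.

By (5) and (6), $\chi_m=1-\langle1|\sigma_{\lambda^{(m)}}|1\rangle$ is a supermartingale along the chain of shapes. With (11) and (19), this gives for $m\le n$

$$\mathbb E[(L_m-L_{m-1})\chi_n]\le\mathbb E[(L_m-L_{m-1})\chi_m]=\frac1m\sum_{b>1}\kappa_b(m)\le\frac{p_1n_c}m.$$

Put $\epsilon=n^{-1/7}\le1/2$, $h=\lceil\epsilon n\rceil$ and $K=L_n-L_{n-h}$. Summing over the last $h$ values of $m$, we find

$$1-F_n=\mathbb E\chi_n\le\frac{n_c}{(1-\epsilon)^2n}+\Pr\big(K<(1-\epsilon)hp_1\big).$$

With letter $1$ highest, $K$ is at least a binomial variable with parameters $h$ and $p_1$. Our assumptions imply $hp_1\ge1$, so that variable has fourth central moment at most $4(1-p_1)h^2p_1^2$. The last probability is therefore at most $4n_c/(\epsilon^4h^2)\le4\epsilon n_c/n$, as required.

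The lower bound in (24) is a Cramér–Rao argument. The quantity ${\rm tr}[Y^\dagger\omega^{-1}Y]$ cannot increase when a channel is applied to both $Y$ and the state $\omega$ [17]. Take $\omega=\rho^{\otimes n}$, and let $Y$ be the commutator of $\sum_l|b\rangle\langle1|_l$ with $\omega$. A covariant protocol maps $Y$ to $(q_1-q_b)|b\rangle\langle1|$. Hence

$$\frac{(q_1-q_b)^2}{q_b}\le \frac{n(p_1-p_b)^2}{p_b}.$$

Solving for $q_b$, using $q_1-q_b\ge2F_n-1$ and summing over $b>1$ completes the proof of Theorem 3.

The transition is sharp when $\eta_c$, the value of $\eta$ at $n=n_c$, is small. Since $F_n$ is nondecreasing in $n$, every $n\le n_c$ gives fidelity $O(\eta_c^{1/7})$. Beyond the threshold, (23) and (24) show that infidelity $\varepsilon$ takes $(1+o(1))\,n_c/\varepsilon$ copies, whenever $\varepsilon\eta_c\to0$ with $\varepsilon$ bounded away from $1$.

For example, let $\rho=\theta|\psi\rangle\langle\psi|+(1-\theta)I/d$. Here $n_c=(1-p_1)/\theta^2$ and $\eta_c=p_1/(1-p_1)$. As $\theta\to0$ and $d\to\infty$, at any relative rate, the optimal fidelity from $c/\theta^2$ copies tends to $(1-1/c)_+$. Some condition on $\eta_c$ is needed for a sharp transition: a nearly maximally mixed qubit has very large $n_c$, yet $F_n\ge1/2$ for all $n$.

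Theorem 3 can be compared with earlier work as follows. The expansion $1-F_n\sim n_c/n$, for a fixed state as $n\to\infty$, is due to [5-6]. Those papers also prove exact optimality for depolarized inputs, and in sectors with large row gaps. The dimension-free bound of [6] has leading term $\sum_{b>1}p_b/[n(p_1-p_b)(p_1-p_2)]$. It requires $n$ to exceed $(p_1-p_2)^{-2}$, which is at least $n_c$, by a large constant times a logarithm. Scharnhorst, Spilecki and Wright [7], who also use random words, prove infidelity $O((1-p_1)/[n(p_1-p_2)^2])$ and ask whether the finer bound $O(n_c/n)$ holds at finite $n$. Equation (24) shows that it does for one output, with leading constant $1$. Both [6] and [7] also treat several outputs, which we do not. Transitions in the length of a last passage path go back to Baik and Rains [18], and the function $g$ appears in estimates of $\mathbb E\lambda_1$ in [19-20]. The link from such paths to the best fidelity over all quantum channels is supplied here by Theorem 1 and (13).

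Finally, we can quantify the advantage of quantum output over tomography that motivated [3]. Let $G_n$ be the best mean fidelity with the leading eigenvector, in the worst case over the eigenbasis, of a unit vector announced after an arbitrary joint measurement on the $n$ copies. Its first-order expansion for a fixed state as $n\to\infty$ was found in [21].

**Theorem 4.** *For every $n$, every $d$ and every $\rho$ with $p_1>p_2$,*

$$G_n=\frac{(n-n_c)_+}{n+n_r}+O(\eta^{1/7}),\qquad n_r=\sum_{b>1}\frac1{p_1-p_b}\ \ge\ \frac{d-1}{p_1}.\tag{26}$$

We first obtain an exact expression. Measuring, and then preparing the complex conjugate of the announced vector, is a channel. After averaging, it acts on each sector as a covariant channel from $V_\lambda$ to $\bar V$. Put $\lambda^*=(-\lambda_d,\dots,-\lambda_1)$, so that $\pi_\lambda(M)\cong\pi_{\lambda^*}((M^{\mathsf T})^{-1})$. The channel is then a mixture of corner channels for $\lambda^*$, with $\rho$ replaced by the normalized inverse of $\rho^{\mathsf T}$. The target now has the smallest eigenvalue, so by (6) the bottom corner is best.

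For that corner, the operator $J$ is $(d_\lambda/d_\nu)P_\nu$ on $V_\lambda\otimes V$, where $\nu=\lambda+e_1$. It is realized by Keyl's measurement [22], which has elements $d_\lambda\pi_\lambda(U)|\xi\rangle\langle\xi|\pi_\lambda(U)^\dagger\,dU$, for a highest weight vector $\xi$, and announces the first column of $U$. This is because the product of highest weight vectors lies in $V_\nu$, so its unitary average is $P_\nu/d_\nu$. Using (4) and the hook-content formula, we get

$$G_n=\mathbb E\Big[\frac{w_\nu}{p_1}\,D_\nu\,\langle1|\sigma_\nu|1\rangle\Big],\qquad D_\nu=\frac{m\,w_\nu}{d-1+\nu_1},\tag{27}$$

where $m=n+1$ and $\nu=\lambda^{(m)}$. When $w_\nu>0$ we have $D_\nu=d_{\nu-e_1}/d_\nu$, so always $0\le D_\nu\le1$.

If $1-n_c/n\le\eta^{1/3}$, then (26) follows from $G_n\le F_n$ and (23). Otherwise (25) holds for $\zeta_n$, and hence for $\zeta_m$. Since $1/(np_1)\le\eta$, equations (13) and (22) give $\mathbb E|w_\nu/p_1-1|=O(\eta^{1/7})$.

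For the denominator of $D_\nu$, sum (22), using $\zeta_j\le\zeta_m\sqrt{m/j}$ to bound the errors. The derivative of $t\zeta_t+g(\zeta_t)$ is $\zeta_t$, and this function vanishes as $t\to0$. Thus

$$\mathbb E\nu_1=\sum_{j\le m}v_j=m\zeta_m+g(\zeta_m)+O\big((m\zeta_m)^{6/7}\big),\qquad{\rm Var}\,\nu_1\le mv_m.$$

The term $a=1$ of $g(\zeta_m)$ is at most $\sqrt{mp_1}$. By (25), each other term is $p_b/(p_1-p_b)$ up to a factor $1+O(\eta^{1/3})$. Since $d-1+\sum_{b>1}p_b/(p_1-p_b)=p_1n_r$, it follows that

$$\mathbb E\Big|\frac{d-1+\nu_1}{p_1(n+n_r)}-1\Big|=O(\eta^{1/7}).$$

Because $D_\nu\le1$, these two estimates imply $\mathbb E|D_\nu-n/(n+n_r)|=O(\eta^{1/7})$. Substituting in (27) gives $G_n=F_{n+1}\,n/(n+n_r)+O(\eta^{1/7})$, and Theorem 4 follows from (23).

*Discussion:* The number of copies needed to prepare the principal component of an unknown state is governed by one spectral sum, $n_c$. When $\eta_c$ is small, the formula $1-n_c/n$, previously known as the first term of an expansion, remains accurate all the way down to zero fidelity. The output $n^{-1}\rho(\zeta-\rho)^{-2}$ explains why. Its normalization parameter cannot fall below $p_1$, so the lower eigenvectors together can hold a weight of at most $n_c/n$. For $n>n_c$ the remainder condenses into the principal component.

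In the same regime, a classical description has fidelity smaller by the factor $n/(n+n_r)$, up to the stated error. Quantum output therefore saves the readout cost $n_r$, which grows at least linearly with the dimension. No protocol avoids the cost $n_c$.

Our results concern one output system and objectives that favor large eigenvalues. Thresholds for individual lower eigenvectors and for many outputs are not established here. We have not tried to optimize the exponent $1/7$, and the shape of the fidelity inside the critical window remains open.
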